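# Which stochastic Nash games can be learned? Universality of the relaxed forward–backward algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic relaxed forward–backward (SRFB) algorithm was proposed for training generative adversarial networks under a monotonicity assumption. We determine how far this assumption can be weakened, for this or any other algorithm. Fix an arbitrary family of smooth $N$-player losses, and consider the games built from it by sums, affine changes of each player's variables and convex quadratic regularization. We prove that first-order equilibria of these games can be learned from a number of samples independent of the dimension if and only if every strongly connected group of players has one of two types: weighted monotone, or a weighted zero-sum game between two teams, one of which is convex. In that case SRFB itself succeeds with polynomially many samples. Otherwise every estimator fails at a fixed accuracy, even with full access to the samples and unlimited computation. We also show that smooth nonconvex–nonconcave min-max problems need a number of samples linear in the dimension. All the results are unconditional.

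**Index Terms.** Stochastic Nash equilibrium problems, learnability, variational inequalities, generative adversarial networks.

## I. Introduction

### A. Generative adversarial networks

In a generative adversarial network (GAN) [2], a generator and a discriminator minimize expected costs that depend on each other's parameters. The designer chooses the losses, but sees the data distribution only through samples. Since the number of parameters is very large, one would like a guarantee that depends on the losses alone and holds for every distribution and every model size.

### B. Stochastic Nash equilibrium problems

Franci and Grammatico [1] treat GAN training as a stochastic Nash equilibrium problem and propose the SRFB algorithm, which uses one projection and one gradient estimate per iteration. They assume a monotone pseudogradient and regard this as the weakest hypothesis under which global convergence can be expected. They close by asking for algorithms that work under weaker ones.

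A complete answer must say which choices of losses make the problem solvable at all, and whether some of them require an algorithm other than SRFB. We settle both points for dimension-free guarantees.

### C. Contribution

We introduce an explicit condition on the second derivatives of the losses, called *admissibility*, and prove the following.

- For every admissible family, SRFB with constant player-specific parameters and a fixed mini-batch finds an $\varepsilon$-equilibrium from $\mathrm{poly}(1/\varepsilon)$ samples, in any dimension (Theorem 1).
- For smooth two-player zero-sum games in dimension $n$, every estimator needs $\Omega(n)$ samples to reach a fixed accuracy (Theorem 2).
- For **every** non-admissible family, every estimator needs $\Omega(\log n)$ samples to reach a fixed accuracy. This holds even if the only unknown is a convex quadratic term in one player's cost (Theorem 3).

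Hence a family is learnable by some method if and only if it is learnable by SRFB (Theorem 4).

### D. Related work

Dimension-free guarantees are known separately for monotone problems [6], [7], nonconvex minimization [8] and nonconvex–concave min-max problems [9], [10], with better exponents than ours. Theorem 1 combines the energy function of Malitsky's golden ratio algorithm [3] with a variant of the one used for smoothed gradient descent–ascent [10]. Our main contribution is the converse. Guarantees under weak Minty conditions [11], [12] do not conflict with it, because those conditions concern the expected game and are not preserved by sums.

Dimension-free learnability of stochastic optimization is studied in [13], and generalization bounds for GANs and saddle-point problems are given in [14], [15]. We know of no earlier characterization for games.

The closest lower bounds are computational or count queries. They cover fixed points [16], min-max problems with coupled constraints [18] and, recently, min-max problems with product constraints [19]–[22]. They place no restriction on an estimator that sees entire sampled cost functions and has unlimited time.

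Our hidden path is in the tradition of [16], [17]. Lemma 4 adapts the gadget of Bernasconi and Castiglioni [19], in the form used in [21], and Lemma 5 is a version of the copy gadget of [23]. The new geometric ingredient is a path-following field in which only two coordinates fail to follow a potential. It lets us use the gadget a bounded number of times and keep every Euclidean constant independent of the dimension.

Classifying problems by their allowed local terms follows the dichotomy theorems for constraint satisfaction [24], [25]. See [26] for polymatrix games. The two admissible types extend the weighted monotone games of Rosen [4] and the weighted potential games of [5]. The proof of Lemma 8 uses a separation argument familiar from diagonal stability [27], and Kolmogorov's cycle criterion.

### E. Notation

Norms are Euclidean or induced operator norms, and $\mathcal B_R$ is the closed ball of radius $R$ about the origin. For a map $G$ on a compact convex set $X$, let
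$$\operatorname{err}_G(x)=\max_{y\in X}\langle G(x),x-y\rangle .$$
For a problem $\min_u\max_v f(u,v)$, we write $\operatorname{err}_f$ for this quantity with $G=(\nabla_uf,-\nabla_vf)$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the family of losses, but never on the dimension or the distribution.

## II. Families of losses

Fix the players $\mathcal I=\{1,\dots,N\}$. A *loss* is a tuple $\ell=(\ell_1,\dots,\ell_N)$ of $C^2$ functions on $\mathbb R^{m_1}\times\dots\times\mathbb R^{m_N}$. Its pseudogradient is $(\nabla_i\ell_i)_{i\in\mathcal I}$. A *family* $\mathcal L$ is any set of losses, finite or not, and the dimensions $m_i$ may vary within it.

A game is *generated by* $\mathcal L$ if its costs are finite sums
$$J_i(x)=\sum_s\omega_s\,\ell^s_i\big(A^s_1x_1+b^s_1,\dots,A^s_Nx_N+b^s_N\big)+Q_i(x_i),\tag{1}$$
where $\ell^s\in\mathcal L$, $\omega_s\ge0$, and $Q_i$ is a convex polynomial of degree at most two. The affine maps represent features, the sum may run over patches or outputs, and $Q_i$ covers least-squares and ridge terms.

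Any class of $C^2$ games closed under these operations generates itself. Our results therefore classify all structural assumptions with this closure property. Examples are monotonicity, convexity in each player's own variable, and being zero-sum.

For GANs, let $u$ be a generated point, $v$ the weight of a linear discriminator, and $\operatorname{sp}(z)=\log(1+e^z)$. Three standard choices of $(\ell_{\rm g},\ell_{\rm d})$ are
$$(-uv,\;uv),\qquad(-\operatorname{sp}(uv),\;\operatorname{sp}(uv)),\qquad(\operatorname{sp}(-uv),\;\operatorname{sp}(uv)).\tag{2}$$
These are the Wasserstein, minimax and non-saturating losses.

## III. Stochastic Nash equilibrium problems

Player $i$ chooses $x_i$ in a nonempty compact convex set $\Omega_i$, and $\Omega=\prod_i\Omega_i\subset\mathbb R^n$. A sample $\xi$ is a game $J(\cdot,\xi)$ of the form (1). Its pseudogradient is $F(x,\xi)=(\nabla_{x_i}J_i(x,\xi))_i$, assumed jointly measurable, and $\mathbb F(x)=\mathbb E[F(x,\xi)]$.

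**Assumption 1.** The diameter of $\Omega$ is at most $1$. On $\Omega$, the map $\mathbb F$ is $1$-Lipschitz, $\|\mathbb F\|\le1$, and $\mathbb E\|F(x,\xi)-\mathbb F(x)\|^2\le1$.

Any other finite bounds reduce to these by rescaling the variables and the costs. A point $x\in\Omega$ is an *$\varepsilon$-equilibrium* if $\operatorname{err}(x):=\operatorname{err}_{\mathbb F}(x)\le\varepsilon$. A point with zero error always exists [28, Cor. 2.2.5].

**Remark 1.** If each cost is convex in the player's own variable, an $\varepsilon$-equilibrium is an $\varepsilon$-Nash equilibrium. Conversely, by smoothness, an $\varepsilon$-Nash equilibrium with $\varepsilon\le1$ has error at most $2N\sqrt\varepsilon$. Our lower bounds thus apply to Nash equilibria too.

An *estimator* is a measurable, possibly randomized, rule that receives $\Omega$ and $S$ independent samples and returns $\hat x\in\Omega$. It sees every term of (1) in each sample.

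**Definition 1.** The family $\mathcal L$ is *learnable* if, for each $\varepsilon>0$, there are a sample size $S$ and an estimator with $\mathbb E[\operatorname{err}(\hat x)]\le\varepsilon$ for all dimensions, sets and distributions that satisfy Assumption 1.

## IV. Stochastic relaxed forward–backward algorithm

We use the iteration of [1], allowing the relaxation parameter to depend on the player.

**Algorithm 1 (SRFB).** Choose $x^0=\bar x^{-1}\in\Omega$. For $k=0,\dots,K-1$, let $\hat F^k$ be the average of $F(x^k,\xi)$ over $B$ fresh samples. Each player updates
$$\bar x_i^k=(1-\delta_i)x_i^k+\delta_i\bar x_i^{k-1},\qquad x_i^{k+1}=\operatorname{proj}_{\Omega_i}\big[\bar x_i^k-\lambda_i\hat F_i^k\big].\tag{3}$$
Return $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$.

## V. Convergence analysis and lower bounds

### A. The structural condition

Let $\mathcal D$ be the set of Jacobians of the pseudogradients of all losses in $\mathcal L$, at all points. Each $D\in\mathcal D$ has blocks $D_{ij}$, and $D_{ii}$ is symmetric. For $i\ne j$, draw an arc $i\to j$ if $D_{ij}\neq0$ for some $D\in\mathcal D$. A *component* is a strongly connected component of this graph.

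Given numbers $w_i$, the operators $W$ and $|W|$ multiply block $i$ by $w_i$ and $|w_i|$, respectively. We write $\mathcal C^+$ and $\mathcal C^-$ for the members of $\mathcal C$ with positive and negative weight.

**Definition 2.** A component $\mathcal C$ is of

- *monotone type* if there are $w_i>0$, $i\in\mathcal C$, such that $\langle z,WD_{\mathcal{CC}}z\rangle\ge0$ for all $D\in\mathcal D$ and all $z$;
- *saddle type* if there are $w_i\ne0$, $i\in\mathcal C$, such that $WD_{\mathcal{CC}}$ is symmetric and $|W|D_{\mathcal C^-\mathcal C^-}\succeq0$ for all $D\in\mathcal D$.

The family is *admissible* if every component has one of these types.

In a component of saddle type, team $\mathcal C^+$ minimizes a potential and team $\mathcal C^-$ maximizes it. The potential is jointly concave in the variables of $\mathcal C^-$. Weighted potential games are the case $\mathcal C^-=\varnothing$.

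### B. Convergence of Algorithm 1

Let $\mathcal L$ be admissible. Number its components $\mathcal C_1,\dots,\mathcal C_m$ so that arcs from $\mathcal C_j$ end in $\mathcal C_1\cup\dots\cup\mathcal C_j$. In each component, fix a type and weights with $\max|w_i|=1$. Given an integer $T\ge1$, put $T_j=T^{6^{m-j}}$ and $K=B=T_1$. For $i\in\mathcal C_j$, choose the following parameters.

| Player | $\lambda_i$ | $\delta_i$ |
|---|---|---|
| monotone type | $w_i/4$ | $2/3$ |
| saddle type, $w_i>0$ | $w_i/2$ | $1-T_j^{-1/2}$ |
| saddle type, $w_i<0$ | $-w_i/10$ | $0$ |

**Theorem 1.** If $\mathcal L$ is admissible and Assumption 1 holds, then Algorithm 1 with these parameters satisfies $\mathbb E[\operatorname{err}(\hat x)]\le CT^{-1/4}$. It therefore reaches accuracy $\varepsilon$ with $O(\varepsilon^{-8\cdot6^{m-1}})$ samples.

*Proof.* See Appendix B. ∎

### C. Lower bounds for all estimators

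Call a distribution *bounded* if $\operatorname{diam}\Omega\le1$ and every sample pseudogradient is $1$-Lipschitz and of norm at most $1$ on $\Omega$. This implies Assumption 1.

**Theorem 2.** Let $\mathcal L$ consist of all smooth two-player zero-sum losses. There are $\varepsilon_0,C>0$ with the following property. For each $S\ge1$, there are a set $\Omega$ in dimension $n\le CS$ and finitely many bounded distributions such that every estimator using $S$ samples has
$$\mathbb P[\operatorname{err}(\hat x)>\varepsilon_0]\ge\tfrac12\tag{4}$$
for at least one of them.

*Proof.* See Appendix C. ∎

**Theorem 3.** Let $\mathcal L$ be any non-admissible family. Then the conclusion of Theorem 2 holds with $n\le C2^S$, where $\varepsilon_0$ and $C$ depend only on $\mathcal L$. Moreover, all samples of all the distributions coincide except for the term $Q_j$ of one player.

*Proof.* See Appendix D. ∎

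**Remark 2.** For bounded distributions, both orders are best possible. An equilibrium of the empirical game has error at most the uniform deviation of its pseudogradient from $\mathbb F$. A covering argument makes this deviation at most $\varepsilon$ in expectation with $O(n\varepsilon^{-2}\log(2/\varepsilon))$ samples. For quadratic losses, which can be non-admissible, the matrix Bernstein inequality [29] reduces this to $O(\varepsilon^{-2}\log 2n)$.

### D. The characterization

**Theorem 4.** For any family $\mathcal L$, the following are equivalent.

1. $\mathcal L$ is learnable.
2. Algorithm 1, with parameters depending only on $\mathcal L$ and $\varepsilon$, learns $\mathcal L$ from $\mathrm{poly}(1/\varepsilon)$ samples.
3. $\mathcal L$ is admissible.

*Proof.* Theorem 1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. If 3 fails, (4) rules out expected error below $\varepsilon_0/2$ for every $S$. ∎

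## VI. Examples

*Two convex players.* Suppose, as in [1], that $N=2$ and each loss is convex in the player's own variable. Saddle type with weights of opposite signs then implies monotone type. So $\mathcal L$ is learnable exactly when one of the following holds:

- its losses are monotone for a common pair of positive weights;
- they are potential games for a common pair of positive weights;
- the gradient of one fixed player never depends on the other player.

In this precise sense, weighted monotonicity cannot be relaxed for mutually dependent players without a common potential.

*GAN losses.* The first loss in (2) has monotone type. The second has saddle type with $(w_{\rm g},w_{\rm d})=(1,-1)$, and this remains true if $u$ is the output of an arbitrary $C^2$ network.

For the third, let $\sigma=\operatorname{sp}'(uv)$ and $\sigma'=\operatorname{sp}''(uv)$. Then
$$D=\begin{pmatrix}v^2\sigma'&\sigma-1+uv\sigma'\\ \sigma+uv\sigma'&u^2\sigma'\end{pmatrix}.$$
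At the origin, monotone type forces $w_{\rm g}=w_{\rm d}$ and saddle type forces $w_{\rm g}=-w_{\rm d}$. At $u=v=1$, the quadratic form of $D$ at $(1,-1)$ is $1-2\sigma<0$, and $D_{12}+D_{21}>0$. Both types fail. The family consisting of the non-saturating loss is therefore not learnable, although both players are convex.

*Teams.* The three-player loss $(x_1x_2,\;x_1x_2+x_2x_3,\;-x_2x_3)$ is learnable, with weights $(1,1,-1)$. If a fourth player shares the term $x_3x_4$ with player 3, both teams become nonconvex and learnability is lost.

## VII. Conclusion

Admissibility is necessary and sufficient for dimension-free learning, and SRFB succeeds on every admissible family. The necessity proof uses the full model of Sections II and III, including general convex constraints and convex quadratic terms. More restricted models may have further learnable cases. The optimal exponent for each admissible family and last-iterate guarantees are not addressed here.

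## Appendix A. Preliminary results

Projections onto a closed convex set $X$ are nonexpansive and satisfy
$$\langle\operatorname{proj}_X(y)-y,\;z-\operatorname{proj}_X(y)\rangle\ge0\qquad(z\in X).\tag{5}$$
On a product of sets, the error is the sum of the nonnegative errors of the factors. Changing a field by at most $\eta$ changes the error by at most $\eta\operatorname{diam}X$.

We also use the following theorem [30]. All principal minors of a real square matrix $\Gamma$ are positive if and only if $\max_pz_p(\Gamma z)_p>0$ for every $z\neq0$.

**Lemma 1.** Let $\mathcal L$ be admissible and let Assumption 1 hold. Then $\mathbb F_{\mathcal C_j}$ depends only on the variables of $\mathcal C_1,\dots,\mathcal C_j$. Fix the variables outside a component $\mathcal C$, and put $G=|W|\mathbb F_{\mathcal C}$. Then $G$ is $1$-Lipschitz and bounded by $1$. For monotone type, $G$ is monotone. For saddle type, $G=(\nabla_uf,-\nabla_vf)$, where $u=x_{\mathcal C^+}$, $v=x_{\mathcal C^-}$ and $f$ is concave in $v$.

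*Proof.* The Jacobian of the pseudogradient of (1) is $\sum_s\omega_s(A^s)^\top D^sA^s+\operatorname{diag}(\nabla^2Q_i)$, with $A^s$ block diagonal and $D^s\in\mathcal D$. It inherits the zero blocks and the conditions of Definition 2. The resulting independence and monotonicity properties pass to expectations.

For saddle type, $WF_{\mathcal C}(\cdot,\xi)$ has a symmetric Jacobian. It is thus the gradient of a function $f_\xi$, which we normalize to vanish at a fixed feasible point. By Fubini's theorem, $f=\mathbb Ef_\xi$ is finite, and its increments along feasible segments are the line integrals of $W\mathbb F_{\mathcal C}$. This is the meaning of $\nabla f$ if the feasible set has empty interior. Concavity follows because $-\nabla_vf$ is monotone in $v$. ∎

## Appendix B. Proof of Theorem 1

**Lemma 2.** Let $G$ be as in Lemma 1, for $\mathcal C=\mathcal C_j$. Run (3) on this component for $\tau=T_j$ steps from any feasible state, with $|W|\hat F^k_{\mathcal C}=G(x^k)+e^k$ for arbitrary errors $e^k$. Put $r_k^2=\|x^{k+1}-x^k\|^2+\|x^k-\bar x^k\|^2$ and $e_k=\|e^k\|$. Then
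$$\sum_{k<\tau}r_k^2\le C\sqrt\tau\Big(1+\sum_{k<\tau}e_k^2\Big).\tag{6}$$

*Proof.* **Monotone type.** Let $\operatorname{err}_G(x^*)=0$ and $g^k=G(x^k)+e^k$. For $k\ge1$, (5) and the identity $x^k-\bar x^{k-1}=\frac32(x^k-\bar x^k)$ give
$$\langle x^{k+1}-\bar x^k+\tfrac14g^k,\,x^*-x^{k+1}\rangle\ge0,\qquad\langle\tfrac32(x^k-\bar x^k)+\tfrac14g^{k-1},\,x^{k+1}-x^k\rangle\ge0 .$$
Add these, multiply by two and expand:
$$\begin{aligned}\|x^{k+1}-x^*\|^2+\tfrac32r_k^2\le{}&\|\bar x^k-x^*\|^2+\tfrac12\|x^{k+1}-\bar x^k\|^2\\&+\tfrac12\langle g^k,x^*-x^k\rangle+\tfrac12\langle g^k-g^{k-1},x^k-x^{k+1}\rangle .\end{aligned}$$
By monotonicity and Lipschitz continuity, the second line is at most
$$\tfrac14\|x^k-x^{k-1}\|^2+\tfrac14\|x^{k+1}-x^k\|^2+e_k+\tfrac12e_{k-1}.$$
The relaxation step gives
$$\|x^{k+1}-x^*\|^2=3\|\bar x^{k+1}-x^*\|^2-2\|\bar x^k-x^*\|^2+\tfrac23\|x^{k+1}-\bar x^k\|^2 .$$
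Hence $V_k=3\|\bar x^k-x^*\|^2+\frac14\|x^k-x^{k-1}\|^2$ satisfies $V_{k+1}+r_k^2\le V_k+e_k+\frac12e_{k-1}$. Summation and the Cauchy–Schwarz inequality yield (6).

**Saddle type.** Put $\beta=\tau^{-1/2}$ and $z^k=\bar u^k$, so that $z^{k+1}=z^k+\beta(u^{k+1}-z^k)$. Over the feasible sets, define
$$h(z,v)=\min_u\{f(u,v)+\|u-z\|^2\},\qquad H(z)=\min_u\max_v\{f(u,v)+\|u-z\|^2\}.$$
Both objectives are $1$-strongly convex in $u$. Call their minimizers $p(z,v)$ and $q(z)$. From $p=\operatorname{proj}(z-\frac12\nabla_uf(p,v))$ we get
$$\|p(z,v)-p(z',v')\|\le2\|z-z'\|+\|v-v'\|.$$
Write $p^k=p(z^k,v^k)$, $q^k=q(z^k)$ and
$$a_k=\|u^{k+1}-z^k\|,\qquad s_k=\|v^{k+1}-v^k\|,\qquad d_k=\|u^k-p^k\|.$$
These three numbers are at most $1$. By nonexpansiveness,
$$\|u^{k+1}-p^k\|\le\tfrac12(d_k+e_k),\qquad d_{k+1}\le\tfrac12(d_k+e_k)+s_k+2\beta,\tag{7}$$
and consequently
$$d_{k+1}^2\le\tfrac12d_k^2+4s_k^2+C(e_k^2+\beta^2).\tag{8}$$

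Let $g=\nabla_vf(p^k,v^k)$. Applying (5) to the update of $v$ gives, for all feasible $v$,
$$\langle g,v^{k+1}-v^k\rangle\ge10s_k^2-(d_k+e_k)s_k,\qquad\langle g,v-v^k\rangle\le11s_k+d_k+e_k .$$
Let $p'=p(z^k,v^{k+1})$, so that $\|p'-p^k\|\le s_k$. Concavity and the first bound give
$$h(z^k,v^{k+1})-h(z^k,v^k)\ge\langle\nabla_vf(p',v^{k+1}),v^{k+1}-v^k\rangle\ge6s_k^2-\tfrac14d_k^2-\tfrac14e_k^2.\tag{9}$$
Strong convexity, concavity and the second bound give
$$\tfrac12\|q^k-p^k\|^2\le H(z^k)-h(z^k,v^k)\le\max_vf(p^k,v)-f(p^k,v^k)\le11s_k+d_k+e_k.\tag{10}$$

For any $y$,
$$\|y-z^{k+1}\|^2-\|y-z^k\|^2=-(2\beta-\beta^2)a_k^2-2\beta\langle y-u^{k+1},u^{k+1}-z^k\rangle .$$
At $y=q^k$, this is an upper bound for $\Delta_H=H(z^{k+1})-H(z^k)$. At $y=p^{k+1}$, it is a lower bound for $\Delta_h=h(z^{k+1},v^{k+1})-h(z^k,v^{k+1})$. Using (7), (10) and the fact that distances are at most $1$, we obtain
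$$2\Delta_H-\Delta_h\le-\tfrac\beta2a_k^2+2\beta\big(2\|q^k-u^{k+1}\|+d_{k+1}\big)^2\le-\tfrac\beta2a_k^2+C\beta(s_k+d_k+e_k+\beta).\tag{11}$$

The quantity $V_k=2H(z^k)-h(z^k,v^k)+d_k^2$ is bounded by $C$ in absolute value. By (8), (9), (11) and Young's inequality,
$$\begin{aligned}V_{k+1}-V_k&\le-\tfrac\beta2a_k^2-2s_k^2-\tfrac14d_k^2+C\beta(s_k+d_k)+C(e_k^2+\beta^2)\\&\le-\tfrac\beta2a_k^2-s_k^2+C(e_k^2+\beta^2).\end{aligned}$$
Sum over $k$ and use $\tau\beta^2=1$. For $k\ge1$ we have $\|u^k-z^k\|\le a_{k-1}$, and so $r_k^2\le C(a_k^2+a_{k-1}^2+s_k^2)$. This proves (6). ∎

*Proof of Theorem 1.* Let $r_{j,k}$ be the quantity $r_k$ for component $j$, and let $R_j=K^{-1}\sum_{k<K}\mathbb E r_{j,k}^2$. Split the run into windows of length $T_j$. In each window, apply Lemma 2 with the other variables frozen at their values at its start.

The error consists of sampling noise and the motion of the earlier components. Hence
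$$\mathbb Ee_k^2\le\frac2B+2T_j\sum_{l<j}\;\sum_{t\text{ in the window}}\mathbb Er_{l,t}^2 .$$
Summing (6) over the windows gives
$$R_j\le C\Big(T_j^{-1/2}+T_j^{1/2}/B+T_j^{5/2}\sum_{l<j}R_l\Big).$$
Since $B\ge T_j$ and $T_{j-1}=T_j^6$, induction yields $R_j\le CT_j^{-1/2}\le CT^{-1/2}$.

Finally, (5) implies $\operatorname{err}(x^k)\le C\sum_jr_{j,k}+\|\hat F^k-\mathbb F(x^k)\|$. Averaging and applying Jensen's inequality finishes the proof. The number of samples is $KB=T^{2\cdot6^{m-1}}$. ∎

## Appendix C. Proof of Theorem 2

We build a game whose approximate equilibria reveal the last vertex of a hidden path, and then show that few samples cannot identify that vertex.

A collection of smooth maps is *tame* if, on each $\mathcal B_R$, its derivatives of each order $r\ge0$ are bounded by a constant depending only on $R$ and $r$. Our collections are indexed by the dimension and the path. Tameness is preserved by a bounded number of sums, products and compositions.

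### A. A field that follows a path

Let $e_1,\dots,e_\nu\in\mathbb R^d$, $\nu\ge2$, be unit vectors with $|\langle e_j,e_k\rangle|\le0.01$ for $j\ne k$. A *path* $\pi$ is an ordering of $\{1,\dots,\nu\}$ that starts at $1$. We identify it with its $\nu-1$ arcs and call its last vertex $j^*$. For an arc $a=(j,k)$, a *phase* $\theta\in[0,1]$ and $x\in\mathbb R^d$, put
$$\gamma_a(\theta)=(1-\theta)e_j+\theta e_k,\qquad q_a(\theta)=\|x-\gamma_a(\theta)\|^2,\qquad q_0=\|x-e_1\|^2 .$$
For distinct arcs $a,a'$ of a path, the coefficients of $\gamma_a(\theta)-\gamma_{a'}(\theta)$ have absolute sum at most $2$ and sum of squares at least $\frac12$. Thus
$$\|\gamma_a(\theta)-\gamma_{a'}(\theta)\|^2\ge0.46.\tag{12}$$

Fix a smooth nondecreasing function $s$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\beta_r(q)=1-s(100q-r)$ for $r=1,2$. A state is a point
$$p=(t_1,t_2,x)\in X=[-2,3]\times[-5,1]\times\mathcal B_2,$$
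and we call $x$ its *register*. Define
$$\theta=s(t_1),\quad\zeta_1=s(t_2+2),\quad\zeta_0=s(t_2+4)-\zeta_1,\quad b=6-6\,s(t_1+1)s(2-t_1)s(t_2+3),$$
$$\mathcal S[\varphi]=\sum_{a\in\pi}\big[\zeta_1\varphi(q_a(\theta))+\zeta_0\varphi(q_a(0))\big],\tag{13}$$
$$P=\tfrac12q_0+\tfrac12\mathcal S\big[q\mapsto\beta_2(q)(q-q_0)\big],\qquad\Phi_1=\tfrac12-\mathcal S[\beta_1],\qquad\Phi_2=t_2+(1-\beta_1(q_0))\,b .$$
The field is $G=(\Phi_1,\Phi_2,\nabla_xP)$.

Each term of $P$ in (13) creates a well of squared radius $0.03$ about a point $\gamma_a$. By (12), wells of the same phase are disjoint. Hence $P$, $\Phi_1$ and $\Phi_2$ are tame.

**Lemma 3.** If $\operatorname{err}_G(t_1,t_2,x)\le0.01$, then $\|x-e_{j^*}\|\le\frac12$.

*Proof.* Suppose that the error is at most $0.01$ and $\|x-e_{j^*}\|>\frac12$. We use three observations.

(a) If $\nabla_xP=x-y$ with $y\in\mathcal B_2$, then $\|x-y\|^2\le0.01$.

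(b) If $\Phi_2=t_2$, then $|t_2|\le0.1$, so $\zeta_1=1$ and $\zeta_0=0$.

(c) If $t_1\in[-1,2]$, the sums defining $\Phi_1$ and $\nabla_xP$ cannot both reduce to a single phase $\theta'$ with weight one. Indeed, $|\Phi_1|\le0.01$ would then give an arc with $0.01<q_a(\theta')<0.02$. By (12), $\nabla_xP=x-\gamma_a(\theta')$, contradicting (a).

If $t_1\in[0,1]$ and $t_2\ge-2$, then $b=0$, and (b) contradicts (c). This case is therefore excluded. It follows that $\theta\in\{0,1\}$ or $\zeta_1=0$, so every well with nonzero weight is centered at a vertex.

Suppose $q_0<0.02$. The only well that can contain $x$ is centered at $e_1$, and its contribution to $P$ vanishes identically in $x$. So $\nabla_xP=x-e_1$, and (a) gives $q_0\le0.01$. Then $\Phi_2=t_2$ and (b) applies. By the excluded case, either $t_1<0$ and $\Phi_1=-\frac12$, or $t_1>1$ and $\Phi_1=\frac12$. In both cases the error in $t_1$ exceeds $1$.

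Suppose finally $q_0\ge0.02$, so that $\Phi_2=t_2+b$. If $t_1\notin(-1,2)$ or $t_2\le-3$, then $\Phi_2\ge1$, which forces $t_2\le-4.99$. Then $\zeta_0=\zeta_1=0$ and $\nabla_xP=x-e_1$, contradicting (a).

Otherwise $t_1\in(-1,2)$ and $\zeta_0+\zeta_1=1$. The wells of phases $0$ and $1$ agree except for those at $e_1$ and $e_{j^*}$, and neither of these contributes to $\Phi_1$ or $\nabla_xP$ at $x$. This contradicts (c) with $\theta'=0$. ∎

### B. From the field to a zero-sum game

Let $\rho,\kappa\ge2$ be integers and $\eta=10^{-4}$. Consider indices $l=(r,\sigma,g)$ with $r\in\{1,2\}$, $\sigma=\pm1$ and $g\in(\rho\kappa)^{-1}\mathbb Z\cap[-5,5]$. The minimizer chooses $p=(t_1,t_2,x)\in X$ and all $u_l\in X$. The maximizer chooses all $v_l\in X$. Set
$$f=P(p)+\sum_l\Big[\alpha_l\langle G(u_l),u_l-v_l\rangle+\mu_l\|u_l-v_l\|^2\Big],\tag{14}$$
$$\alpha_l=\kappa^{-1}s\big(\sigma\Phi_r(p)/\eta\big),\qquad\mu_l=\sigma(t_r-g).$$

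**Lemma 4.** Let $P,\Phi_1,\Phi_2$ be any tame functions and $G=(\Phi_1,\Phi_2,\nabla_xP)$. There are $\rho$, $\kappa$ and $\varepsilon_1>0$, depending only on the tameness bounds, such that $\operatorname{err}_f\le\varepsilon_1$ implies $\operatorname{err}_G\le0.01$ at $p$ or at some $v_l$.

*Proof.* Let $\operatorname{err}_f\le\varepsilon$, and suppose that $\operatorname{err}_G(v_l)>0.01$ for all $l$. Put $d_l=\|u_l-v_l\|$. In this proof, $C$ is independent of $\rho$ and $\kappa$, and $o(1)$ tends to zero with $\varepsilon$, uniformly, for fixed $\rho$ and $\kappa$.

Test the deviation $u_l\to v_l$ if $\mu_l\ge0$, and $v_l\to u_l$ if $\mu_l<0$. This gives $2|\mu_l|d_l^2\le\varepsilon+C\alpha_ld_l$. For $\mu_l\neq0$, it follows that
$$d_l\le C\alpha_l/|\mu_l|+\sqrt{\varepsilon/|\mu_l|}.$$
Fix $(r,\sigma)$ and number the grid points $h=0,1,\dots$ by increasing distance from $t_r$. The $h$-th has $|\mu_l|\ge h/(2\rho\kappa)$. Therefore
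$$\sum_gd_l\le C\rho\log(\rho\kappa)+o(1),\qquad\text{and}\qquad\sum_gd_l^2\le C+o(1)\ \text{ if }\sigma\Phi_r(p)\le0.\tag{15}$$

The pseudogradient in $v_l$ is $\alpha_lG(u_l)+2\mu_l(u_l-v_l)$. Hence
$$\alpha_l\operatorname{err}_G(v_l)\le\varepsilon+C(\alpha_l+|\mu_l|)d_l .$$
At least $\rho$ grid points have $|\mu_l|\le1/\kappa$. For small $\varepsilon$, we deduce
$$\sum_gd_l^2\ge\rho/C\quad\text{ if }\sigma\Phi_r(p)\ge\eta.\tag{16}$$

The gradient $\nabla_pf$ has three parts: $\nabla P$; the term $\sum_{\sigma,g}\sigma d_l^2$ in each coordinate $t_r$; and a remainder from differentiating the $\alpha_l$. By (15), the remainder has norm at most $C\rho\kappa^{-1}\log(\rho\kappa)+o(1)$.

Choose $\rho$ large, then $\kappa$ large, then $\varepsilon$ small. The remainder is then at most $\eta$, and (15) and (16) show that
$$\sigma\Phi_r(p)\ge\eta\ \Longrightarrow\ \sigma\,\partial_{t_r}f\ge1 .$$
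So if $|\Phi_r(p)|\ge\eta$, then $t_r$ is within $\varepsilon$ of the endpoint towards which $-\Phi_r$ points, and it contributes at most $C\varepsilon$ to $\operatorname{err}_G(p)$. If $|\Phi_r(p)|<\eta$, it contributes at most $6\eta$. The register contributes at most $\varepsilon+4\eta$. Altogether, $\operatorname{err}_G(p)\le16\eta+C\varepsilon\le0.01$. ∎

With $\rho$ and $\kappa$ fixed, $f$ is tame, and the number $L$ of the states $p,v_l$ is a constant. A register is within $\frac12$ of at most one $e_j$. By Lemmas 3 and 4, a point with $\operatorname{err}_f\le\varepsilon_1$ thus determines, without knowledge of $\pi$, **a list of at most $L$ vertices that contains $j^*$.**

**Lemma 5.** Let $f(y)=\Psi(y,\Theta(y))$ define a min-max problem on a product of compact convex sets contained in $\mathcal B_C$, with $\Psi$ and $\Theta$ tame. Give a new variable $z\in\mathcal B_{R+1}$ to one player and $\lambda\in\mathcal B_{R'}$ to the other, and let
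$$\tilde f=\Psi(y,z)+\langle\lambda,z-\Theta(y)\rangle .$$
For suitable constants $R$ and $R'$, $\operatorname{err}_{\tilde f}\le\varepsilon\le\frac12$ implies $\operatorname{err}_f(y)\le C\varepsilon$.

*Proof.* By symmetry, assume that the minimizer owns $z$. Take $R\ge\|\Theta\|$ and then $R'\ge1+\|\nabla_z\Psi\|$ on the feasible sets. The errors in $z$ and $\lambda$ sum to at least
$$\langle\nabla_z\Psi+\lambda,z-\Theta\rangle+R'\|z-\Theta\|-\langle\lambda,z-\Theta\rangle\ge\|z-\Theta\| .$$
Thus $\|z-\Theta\|\le\varepsilon$, and $z$ is at distance at least $\frac12$ from the boundary of its ball. Hence $\|\nabla_z\Psi+\lambda\|\le2\varepsilon$. The chain rule now gives $\|\nabla_y\tilde f-\nabla f\|\le C\varepsilon$. ∎

### C. Hiding the last vertex

**Lemma 6.** Let $\nu=4L2^S$ and let $\pi$ be a uniformly random path. Given $\pi$, let $E_1,\dots,E_S$ be independent uniformly random subsets of its arcs. Any list of at most $L$ vertices computed from these subsets contains $j^*$ with probability at most $\frac12$.

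*Proof.* The number $Y$ of arcs never observed is binomial with parameters $\nu-1$ and $2^{-S}$. The observed arcs split the vertices into $Y+1$ segments. Every path that contains them has the same likelihood $2^{-S(\nu-1)}$.

Given the observations, the $Y$ segments not containing vertex $1$ are therefore in uniformly random order. For $Y\ge1$, the vertex $j^*$ is uniform among their endpoints. In all cases, the conditional success probability is at most $2L/(Y+1)$. Finally, $\mathbb E[1/(Y+1)]\le2^S/\nu$. ∎

*Proof of Theorem 2.* Take $\nu=4L2^S$. By Hoeffding's inequality and a union bound, normalized random sign vectors provide $e_1,\dots,e_\nu$ in dimension $d\le C\log\nu\le CS$.

Write (14) as $\Psi(y,\Theta_\pi(y))$, where $y$ collects all the states and $\Theta_\pi$ lists $P(p)$, $G(p)$ and the $G(u_l)$. The function $\Psi$ does not depend on $\pi$. Lemma 5 produces a problem $\tilde f_\pi$ in dimension at most $Cd$, on sets that do not depend on $\pi$.

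For $E\subseteq\pi$, define $\tilde f_E$ by replacing $\sum_{a\in\pi}$ in (13) with $2\sum_{a\in E}$. These functions are tame and depend only on $E$. Since $\tilde f$ is affine in $\Theta$, a uniformly random $E$ gives $\mathbb E\tilde f_E=\tilde f_\pi$. This defines one distribution for each path.

A point with sufficiently small constant error yields a list of at most $L$ vertices containing $j^*$. By Lemma 6, every estimator fails to produce such a point with probability at least $\frac12$ for some $\pi$. Rescaling the variables and costs by constants makes the distributions bounded. ∎

## Appendix D. Proof of Theorem 3

### A. A quadratic version of the game

Now let $d=\nu$, and let $e_1,\dots,e_\nu$ be the standard basis. Put $M_\pi=\sum_{(j,k)\in\pi}e_je_k^\top$ and $M_E=2\sum_{(j,k)\in E}e_je_k^\top$ for $E\subseteq\pi$. Then $\|M_E\|\le2$, and $\mathbb EM_E=M_\pi$ for uniformly random $E$.

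**Lemma 7.** There are compact convex sets $U,V\subset\mathcal B_C$ of dimension at most $C\nu$, and affine fields on $U\times V$,
$$H_M(u,v)=\mathbf A\binom uv+\mathbf h+\binom0{\mathbf S(M)v},\qquad\mathbf A=\begin{pmatrix}A_{11}&A_{12}\\-A_{12}^\top&A_{22}\end{pmatrix},$$
with the following properties.

- $A_{11}$, $A_{22}$ and $\mathbf S(M)$ are symmetric, and $\mathbf S$ is linear in $M$.
- $\|\mathbf A\|,\|\mathbf h\|\le C$ and $\|\mathbf S(M)\|\le\|M\|$.
- $U,V,\mathbf A,\mathbf h$ and the map $\mathbf S$ do not depend on $\pi$.
- There are constants $\varepsilon_2>0$ and $L$ such that any point with error at most $\varepsilon_2$ for $H_{M_\pi}$ determines, without knowledge of $\pi$, a list of at most $L$ vertices containing $j^*$.

*Proof.* With $x'=M_\pi x$, the quantity $q_a(\theta)$ for the arc leaving $j$ equals
$$\hat q_j=\|x\|^2-2(1-\theta)x_j-2\theta x'_j+(1-\theta)^2+\theta^2 .$$
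In (13), replace the sum over arcs by the sum over all $j=1,\dots,\nu$, using $\hat q_j$.

The extra index has $\hat q_{j^*}=\|x-(1-\theta)e_{j^*}\|^2+\theta^2$. Its terms vanish unless $\|x-e_{j^*}\|\le2\sqrt{0.03}<\frac12$, so Lemma 3 remains true.

The new $P,\Phi_1,\Phi_2$ are functions of $(t_1,t_2,x,x')$ that do not involve $\pi$. They are tame even when $x$ and $x'$ are treated as independent variables. Indeed, $\hat q_j\le0.03$ forces $\max(|x_j|,|x'_j|)>\frac15$, which holds for at most $CR^2$ indices on $\mathcal B_R$.

The derivative of $P$ in a register direction $z$ is a function of $(t_1,t_2,x,M_\pi x,z,M_\pi z)$. So (14) has the form $\Psi(y,\mathbf My)$, where $\mathbf M$ applies $M_\pi$ to every register, and $\Psi$ is tame and independent of $\pi$.

Apply Lemma 5 twice. First give the maximizer a copy $y'$ of $y$. Then give the minimizer a copy $z$ of $(y',\mathbf My')$. The result is
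$$\Psi(z)+\langle\lambda_1,y'-y\rangle+\langle\lambda_2,z-(y',\mathbf My')\rangle .\tag{17}$$
The matrix $\mathbf M$ now couples only $\lambda_2$ and $y'$, both owned by the maximizer.

Choose a constant $\Lambda$ such that $\psi=\Psi+\Lambda\|\cdot\|^2$ is convex on the ball $Z$ in which $z$ ranges. Let the minimizer choose $(z,\tau)$ with $z\in Z$ and $\psi(z)\le\tau\le\max_Z\psi$, and replace $\Psi(z)$ in (17) by $\tau-\Lambda\|z\|^2$. The objective is now quadratic, and its pseudogradient has the stated form.

If the new error is at most $\varepsilon\le1$, then
$$\psi(z)-\psi(z')+\langle\lambda_2-2\Lambda z,z-z'\rangle\le\varepsilon\qquad(z'\in Z).$$
Taking $z'=z+\sqrt\varepsilon(z''-z)$ with $z''\in Z$ shows that the error of (17) in $z$ is at most $C\sqrt\varepsilon$. The other errors are unchanged. Lemmas 5, 4 and 3 then supply the list. ∎

### B. Gadgets from a non-admissible family

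For $D\in\mathcal D$ and vectors $a_1,\dots,a_N$ of matching dimensions, form the $N\times N$ matrix $(a_j^\top D_{jk}a_k)_{jk}$. Let $\mathcal P$ be the convex cone of finite sums of such matrices. If $\Pi\in\mathcal P$ and $z_1,\dots,z_N$ lie in a common Euclidean space, summing over coordinates shows that
$$\big(\langle z_j,z_k\rangle\,\Pi_{jk}\big)_{jk}\in\mathcal P.\tag{18}$$

Call a square matrix $Q$ *stable* if $\max_p\langle z_p,\sum_{p'}Q_{pp'}z_{p'}\rangle>0$ for every nonzero tuple of Euclidean vectors $(z_p)$. Such a tuple spans a space of bounded dimension. By compactness, the maximum is then at least $\gamma\sum_p\|z_p\|^2$, with $\gamma>0$ independent of the ambient dimension.

A *gadget* consists of a finite set of nodes and a matrix $\Gamma$ indexed by them. Each node belongs to a player and is either a *terminal* or *internal*. We require two things:

- $\Gamma$ is the sum of a nonnegative diagonal matrix and of principal submatrices of elements of $\mathcal P$, each placed on nodes that belong to the corresponding distinct players;
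- the internal block $Q=\Gamma_{\rm II}$ is stable.

The *response* of the gadget is the Schur complement $\Sigma=\Gamma_{\rm TT}-\Gamma_{\rm TI}Q^{-1}\Gamma_{\rm IT}$ on the terminals.

**Lemma 8.** If $\mathcal L$ is not admissible, there are players $i$ and $j$, possibly equal, with these properties.

1. Each of them owns the terminal of a one-terminal gadget with negative response.
2. There is a two-terminal gadget, with terminals owned by $i$ and $j$, such that $\Sigma_{12}\ne\Sigma_{21}$ if $i=j$, and $\Sigma_{12}\Sigma_{21}<0$ if $i\ne j$.

*Proof.* Let $\mathcal C$ be a component of neither type. Call a nonempty set $Z$ of players *bad* if $\Pi_{ZZ}\mathbf 1<0$ entrywise for some $\Pi\in\mathcal P$.

*Step 1: every bad set contains a player with a negative gadget.* Pass to a minimal bad subset $Z$, and scale $\Pi$ so that $(I+\Pi_{ZZ})\mathbf 1<0$.

Let $(z_p)$ be a nonzero tuple of vectors whose support $Z'$ is a proper subset of $Z$. By (18) and minimality, some $p\in Z'$ has $\langle z_p,\sum_{p'}\Pi_{pp'}z_{p'}\rangle\ge0$. So every proper principal submatrix of $I+\Pi_{ZZ}$ is stable.

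By the theorem quoted in Appendix A, all proper principal minors are positive. The full matrix fails its criterion at $z=\mathbf 1$, so $\det(I+\Pi_{ZZ})\le0$. The Schur complement on any one node is thus nonpositive. Make that node the terminal and remove the added $1$ from its diagonal entry. The response is at most $-1$.

*Step 2: $\mathcal C$ is bad.* Otherwise, the convex cone $\{\Pi_{\mathcal{CC}}\mathbf 1:\Pi\in\mathcal P\}$ misses the open negative orthant. Separation gives $w\ge0$, $w\neq0$, with
$$\sum_{j,k\in\mathcal C}w_j\,a_j^\top D_{jk}a_k\ge0\quad\text{for all }D\text{ and }a .$$
If some weight vanishes, strong connectivity provides an arc $j\to k$ with $w_j>0=w_k$. Keeping only $a_j$ and $a_k$ leaves $w_j(a_j^\top D_{jj}a_j+a_j^\top D_{jk}a_k)$, which takes negative values when $D_{jk}\neq0$. So all weights are positive and $\mathcal C$ has monotone type, a contradiction.

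By Step 1, some $i_0\in\mathcal C$ has a negative gadget.

*Step 3: gadgets from walks.* A *walk* $\varpi$ is a sequence $j_0,\dots,j_h$ in $\mathcal C$ with distinct consecutive terms, together with matrices $\Pi^1,\dots,\Pi^h\in\mathcal P$. Its forward and backward products are
$$\varphi(\varpi)=\prod_t\Pi^t_{j_{t-1}j_t},\qquad\psi(\varpi)=\prod_t\Pi^t_{j_tj_{t-1}}.$$
For $h\ge1$, take nodes $0,\dots,h$ owned by these players, with terminals $0$ and $h$. Start from the identity matrix, and place $\vartheta$ times the relevant $2\times2$ submatrix of $\Pi^t$ on nodes $t-1,t$.

For small $\vartheta>0$, the internal block $Q$ is stable. The matrix is tridiagonal, so the cofactor formula gives
$$(\Sigma_{12},\Sigma_{21})=\frac{(-1)^{h-1}\vartheta^h}{\det Q}\,\big(\varphi(\varpi),\psi(\varpi)\big).\tag{19}$$
If a closed walk at $i_0$ has $\varphi\ne\psi$, the lemma holds with $i=j=i_0$.

*Step 4: all closed walks at $i_0$ have $\varphi=\psi$.* For each $k\in\mathcal C$, choose a walk $\varpi_k$ from $i_0$ to $k$ and a walk $\varpi'_k$ back, both with nonzero forward product. Applying the hypothesis to their concatenation shows that
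$$w_k:=\varphi(\varpi_k)/\psi(\varpi_k)=\psi(\varpi_k')/\varphi(\varpi_k')$$
is well defined and nonzero.

Next apply it to $\varpi_j$, followed by one step from $j$ to $k$, followed by $\varpi'_k$. This gives $w_j\Pi_{jk}=w_k\Pi_{kj}$ for every $\Pi\in\mathcal P$. So $WD_{\mathcal{CC}}$ is always symmetric.

Neither $w$ nor $-w$ makes $\mathcal C$ of saddle type. Hence, for each of $Z=\mathcal C^+$ and $Z=\mathcal C^-$, some symmetric matrix $|W|\Pi_{ZZ}$ has a negative eigenvalue. By (18), the support of a corresponding eigenvector is bad.

Step 1 now gives negative gadgets at some $i\in\mathcal C^+$ and $j\in\mathcal C^-$. A walk from $i$ to $j$ with $\varphi\neq0$ satisfies $w_i\varphi=w_j\psi$. By (19), its gadget has $\Sigma_{12}\Sigma_{21}<0$. ∎

### C. Assembling the game

We *attach* a gadget to a game as follows. Each terminal carries a vector signal, which is a linear function of its owner's variables with norm at most $C$. All these signals have the same dimension. Each internal node gives its owner a new variable of that dimension in $\mathcal B_R$, and this variable is its signal. If $\mathbf L$ maps the variables to the signals, we add the linear field with matrix $\mathbf L^\top(\Gamma\otimes I)\mathbf L$. Its norm is at most $C$.

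*The internal variables can be eliminated.* Let $\tau$ denote the terminal signals and $y$ the internal variables. The field in $y$ is $(Q\otimes I)(y-y^*)$, where $y^*=-(Q^{-1}\Gamma_{\rm IT}\otimes I)\tau$. Choose the constant $R$ so that $y^*$ is always feasible. If the error is at most $\eta$, stability gives $\|y-y^*\|^2\le\eta/\gamma$. The gadget therefore acts on the terminal signals as $\Sigma\otimes I$, up to $C\sqrt\eta$.

*The added field is a limit of generated games.* The nonnegative diagonal part of $\Gamma$ comes from convex quadratic terms. The rest is a finite sum of fields $A^\top DAx$, with $A$ block diagonal and $D\in\mathcal D$.

Write $D=\nabla\phi(b)$, where $\phi$ is the pseudogradient of $\ell\in\mathcal L$. After subtracting a linear function of each player's own variable, the costs $\varrho^{-2}\ell_k(b+\varrho Ax)$ have pseudogradient
$$\varrho^{-1}A^\top\big[\phi(b+\varrho Ax)-\phi(b)\big].\tag{20}$$
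As $\varrho\to0$, this converges to $A^\top DAx$, together with its derivative, uniformly on compact sets.

*Proof of Theorem 3.* Take the objects of Lemma 7 with $\nu=4L2^S$, and the players and gadgets of Lemma 8. Give $u\in U$ to player $i$ and $v\in V$ to player $j$. Players who receive no variable get a one-point strategy set.

Attach the two-terminal gadget with signals $(\chi A_{12}^\top u,\;v)$, and let $\mathbf B$ be the matrix by which its response acts on $(u,v)$. The diagonal blocks of $\mathbf B$ are symmetric. Its off-diagonal blocks are $\chi\Sigma_{12}A_{12}$ and $\chi\Sigma_{21}A_{12}^\top$. Choose
$$\begin{aligned}&\chi=2/(\Sigma_{12}-\Sigma_{21}),&&\Delta=I&&\text{if }i=j,\\&\chi=1/\Sigma_{12},&&\Delta=\operatorname{diag}\big(I,-(\Sigma_{21}/\Sigma_{12})I\big)&&\text{if }i\neq j .\end{aligned}$$
In both cases, $\Delta$ scales $u$ and $v$ by positive constants. The matrix $\mathbf R=\Delta\mathbf A-\mathbf B$ is symmetric, has norm at most $C$, and has no block linking different players.

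Put $\Lambda=\|\mathbf R\|+2\|\Delta\|$. Attach negative gadgets to suitable multiples of $u$ and $v$, so that their responses act as $-\Lambda I$. For a sample $E\subseteq\pi$, add the field
$$(\Lambda I+\mathbf R)\binom uv+\Delta\binom0{\mathbf S(M_E)v}+\Delta\mathbf h .$$
Its matrix is positive semidefinite and does not link different players. It therefore comes from terms $Q_i$ and $Q_j$ as in (1), and only $Q_j$ depends on $E$.

After taking the expectation over uniformly random $E$ and eliminating the internal variables, the total field on $U\times V$ is exactly $\Delta H_{M_\pi}$.

Fix a small constant $\eta>0$. Using (20), replace the attached fields by those of a generated game that is within $\eta$ of them in the $C^1$ norm on the feasible set. This replacement does not depend on $\pi$ or $E$. A point with error at most $\eta$ in the resulting expected game then has
$$\operatorname{err}_{H_{M_\pi}}(u,v)\le C\sqrt\eta\le\varepsilon_2 .$$
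By Lemmas 7 and 6, every estimator fails to find such a point with probability at least $\frac12$ for some $\pi$.

The dimension is at most $C\nu\le C2^S$. The diameter, the sample pseudogradients and their Lipschitz constants are all at most $C$. A constant rescaling makes the distributions bounded and proves (4). ∎

## References

[1] B. Franci and S. Grammatico, "Training generative adversarial networks via stochastic Nash games," arXiv:2010.10013, 2020.

[2] I. Goodfellow et al., "Generative adversarial nets," *NeurIPS*, 2014.

[3] Y. Malitsky, "Golden ratio algorithms for variational inequalities," *Math. Program.*, vol. 184, 2020.

[4] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, 1965.

[5] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[6] A. N. Iusem, A. Jofré, R. I. Oliveira and P. Thompson, "Extragradient method with variance reduction for stochastic variational inequalities," *SIAM J. Optim.*, vol. 27, 2017.

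[7] Y. Ji, G. Lan and J. Zhu, "Computation of strong solutions to stochastic variational inequalities," arXiv:2609.04188, 2026.

[8] S. Ghadimi, G. Lan and H. Zhang, "Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization," *Math. Program.*, vol. 155, 2016.

[9] T. Lin, C. Jin and M. I. Jordan, "On gradient descent ascent for nonconvex-concave minimax problems," *ICML*, 2020.

[10] J. Zhang, P. Xiao, R. Sun and Z.-Q. Luo, "A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems," *NeurIPS*, 2020.

[11] T. Pethick, O. Fercoq, P. Latafat, P. Patrinos and V. Cevher, "Solving stochastic weak Minty variational inequalities without increasing batch size," *ICLR*, 2023.

[12] A. Alacaoglu and J.-H. Kim, "Solving stochastic variational inequalities without the bounded variance assumption," arXiv:2602.05531, 2026.

[13] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, "Learnability, stability and uniform convergence," *J. Mach. Learn. Res.*, vol. 11, 2010.

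[14] S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang, "Generalization and equilibrium in generative adversarial nets," *ICML*, 2017.

[15] J. Zhang, M. Hong, M. Wang and S. Zhang, "Generalization bounds for stochastic saddle point problems," *AISTATS*, 2021.

[16] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, 1989.

[17] P. K. Lin and Y. Sternfeld, "Convex sets with the Lipschitz fixed point property are compact," *Proc. Amer. Math. Soc.*, vol. 93, 1985.

[18] C. Daskalakis, S. Skoulakis and M. Zampetakis, "The complexity of constrained min-max optimization," *STOC*, 2021.

[19] M. Bernasconi and M. Castiglioni, "The complexity of min-max optimization with product constraints," arXiv:2602.04665, 2026.

[20] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806, 2026.

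[21] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender, "The complexity of min-max optimization for quadratic polynomials," arXiv:2606.17000, 2026.

[22] I. Anagnostides, I. Panageas, T. Sandholm and J. Yan, "The computational complexity of team zero-sum games," arXiv:2606.16139, 2026.

[23] A. Hollender, G. Maystre and S. G. Nagarajan, "The complexity of two-team polymatrix games with independent adversaries," *ICLR*, 2025.

[24] T. J. Schaefer, "The complexity of satisfiability problems," *STOC*, 1978.

[25] J. Thapper and S. Živný, "The complexity of finite-valued CSPs," *J. ACM*, vol. 63, 2016.

[26] Y. Cai and C. Daskalakis, "On minmax theorems for multiplayer games," *SODA*, 2011.

[27] G. P. Barker, A. Berman and R. J. Plemmons, "Positive diagonal solutions to the Lyapunov equations," *Linear Multilinear Algebra*, vol. 5, 1978.

[28] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

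[29] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[30] D. Gale and H. Nikaido, "The Jacobian matrix and global univalence of mappings," *Math. Ann.*, vol. 159, 1965.
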